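# Checked memory: making freely writable memory safe for Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Reinforcement Learning (RL) agent can cope with partial observability by writing to an external memory. A memory that accepts arbitrary writes is maximally expressive, but it undermines temporal-difference learning, because the agent can write whichever state its own value function rates highest. In this paper, we show that this conflict is inherent for deterministic memories and that randomized memories can escape it. We construct a task-independent memory that attaches a short random checksum to $k$ freely writable bits. In every finite-horizon POMDP whose history can be summarized in $k$ bits, unmodified one-step Q-learning with this memory is near-optimal from any initial table, provided that its data cover one good policy, including that policy's writes. The memory holds $O(k)$ bits plus a logarithmic term. Every deterministic memory with the same guarantee needs exponentially more bits, and so does every memory that dispenses with coverage. The construction is an interactive proof in which the policy is the prover, the memory is the verifier, and the table of q-values replaces the final check.

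## 1 Introduction

A simple way to apply RL under partial observability is to let the agent take notes. The agent receives a memory and actions that write to it, and a standard algorithm learns a memoryless policy over observations and memory states (Littman, 1993; Peshkin et al., 1999). The most flexible choice is the binary memory B$k$, whose $k$ bits can be overwritten at will.

Toro Icarte et al. (2020) found that binary memories work poorly and identified a cause. A temporal-difference (TD) learner judges a write by the estimated value of the state it leads to. It is therefore drawn to record a success that has not happened. They called such transitions *non-Markovian shortcuts*, and showed that these make Q-learning abandon an optimal policy. Their main remedies give something up: restrict what can be written, or replace one-step bootstrapping by long returns. This leaves a basic question. *Can one small memory be as flexible as B$k$ and still be safe for one-step TD learning?*

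We show that the answer depends on whether the memory can toss coins. Let $H$ be the horizon, $O$ and $A$ the observations and actions, $\varepsilon$ the accuracy, and $\theta$ the coverage rate defined in Section 2. Put
$$\lambda=k+\log_2\frac{2|O||A|H}{\theta\varepsilon}.$$

- **With coins, it can.** Our *checked memory* has $O(\lambda)$ bits and does not depend on the POMDP. Whenever B$k$ is sufficiently expressive, Q-learning with this memory has a near-optimal fixed point. Every fixed point that covers a good policy is near-optimal (Theorem 5.1).
- **Convergence is not needed.** Under the same coverage, Q-learning with a small constant step size earns a near-optimal average return from any initial table (Theorem 5.2). A version with $O(\lambda^2)$ bits does so within $2^{O(\lambda^2)}$ episodes.
- **Without coins, it cannot.** Already for $k=1$, a deterministic memory needs $H-1$ bits on problems where the checked memory needs $O(\log H)$. Without coverage, every memory needs $H-1$ bits (Theorems 5.4 and 5.5).

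The checked memory does not know which writes are correct. It never rejects a write, changes a reward, or hides its contents. It only ensures that, for every possible meaning of the $k$ bits, episodes that violate that meaning rarely share a row of the table with episodes that respect it.

## 2 Preliminaries

We consider finite POMDPs in which episodes last $H$ steps, rewards lie in $[0,1]$, and the observation reveals the step number. A *history* is a sequence $o_1,a_1,\dots,o_t$ that can occur. A *behaviour* $\beta$ is any randomized history-based policy. Its expected total reward is $J(\beta)$, and $J^*$ is the largest such value.

Following Toro Icarte et al. (2020), an *external memory* consists of finite sets $M$ of states and $W$ of writes, an initial distribution, and an update distribution $\Gamma(m'\mid m,w,o,a,r,o')$. It has $\log_2|M|$ bits. It is *deterministic* if these distributions are point masses, as they are for all four memories of that paper. The memory-augmented environment is the POMDP with observations $x=(o,m)$ and actions $u=(a,w)$. We write $N=|O||M||A||W|$.

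Each pair $(o,a)$ produces an *event* $\sigma(o,a)\in\Sigma$, where $|\Sigma|\le|O||A|$. By default the event is the pair itself. Coarser events are customary for reward machines (Toro Icarte et al., 2019). A memory *reads events* if $\Gamma$ depends only on $m$, $w$ and the event.

Q-learning keeps a table with $0\le Q(x,u)\le H-t+1$ for $x$ at step $t$. Let $V(x)=\max_uQ(x,u)$, with $V=0$ after the last step. After each transition it updates
$$Q(x,u)\leftarrow Q(x,u)+\alpha\delta,\qquad \delta=r+V(x')-Q(x,u).$$
This preserves the bounds on $Q$. No observation recurs within an episode, so we may regard the table as fixed until the episode ends. A behaviour is *greedy up to $\rho$* if, with probability at least $1-\rho$, every action of the episode maximizes $Q(x,\cdot)$. The other episodes are unrestricted.

A behaviour $\beta$ is *exploring* if it gives positive probability to every pair $(x,u)$ that can occur. Backward induction then defines a unique table by
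$$Q^\beta(x,u)=\mathbb E_\beta\big[r+V^\beta(x')\mid (x,u)\text{ occurs}\big].$$
This is the limit of Q-learning with decaying step sizes on data from $\beta$ (cf. Singh et al., 1994; Kara & Yüksel, 2023).

**Definition 2.1 (fixed points).** A *$\rho$-fixed point* is an exploring behaviour $\beta$ that is greedy up to $\rho$ for $Q^\beta$.

**Definition 2.2 (coverage).** Let $\bar\pi$ be a deterministic memoryless policy of the augmented environment that visits $x$ with probability $\mu(x)$. A behaviour *$\theta$-covers* $\bar\pi$ if it visits each pair $(x,\bar\pi(x))$ with probability at least $\theta\mu(x)$.

This is the single-policy concentrability condition of offline RL (Rashidinejad et al., 2021). Following $\bar\pi$ in a fraction $\theta$ of the episodes is one way to meet it.

## 3 Related Work

Guarantees for Q-learning outside MDPs assume that the agent's state is already adequate. Examples are $q^*$-realizability (Majeed & Hutter, 2018), small distortion (Dong et al., 2022), and rewire-robustness (Eberhard et al., 2026). For agent-controlled buffers, Nangue Tasse et al. (2025) assume value-consistency. These works do not construct a small, task-independent memory that meets their conditions.

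Our summaries are a form of approximate information state (Subramanian et al., 2022). Specialized algorithms can learn exact summaries under further assumptions (Cipollone et al., 2023). Here the algorithm is fixed, only the memory is designed, and the agent remains free to write anything. Mixing greedy episodes with covering data is the setting of hybrid RL (Song et al., 2023).

Several of our tools come from elsewhere. Merging claims about a low-degree polynomial along a curve is a standard step in interactive proofs (Kalai & Raz, 2008; Goldwasser et al., 2008). Carrying one running claim is the idea behind accumulation schemes (Bünz et al., 2020). Those protocols end by checking the last claim against a known object. Ours has no such object and never checks it.

On the RL side, the cancellation of on-policy TD errors was exploited by Van Roy (2006). Our existence argument follows de Farias & Van Roy (2000) and Perkins & Pendrith (2002), and we unroll the updates as in Jin et al. (2018). The failure of B$k$ resembles cheap talk with transparent motives (Lipnowski & Ravid, 2020).

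## 4 Agents with Checked Memory

The following problem shows what has to be repaired.

**Example 4.1 (the door task).** At step 1, the agent receives a key with probability $1/3$ and sees whether it did. At step 2, it faces a door and can no longer see the key. Opening pays 1 with the key and 0 without it. Leaving pays $1/2$.

One bit suffices to earn $J^*=2/3$. However, if some state of B$k$ has value above $1/2$ at the door, then the keyless agent also writes such a state, which destroys its value. For every $k$, all $\rho$-fixed points with $\rho\le1/3$ earn at most $1/2$ (Theorem 5.5 with $L=1$).

We first say what it means for $k$ bits to be enough.

**Definition 4.1 (summaries).** Let $f:\{0,1\}^k\times\Sigma\to\{0,1\}^k$, and put $z_1=0^k$ and $z_{t+1}=f(z_t,\sigma(o_t,a_t))$. For $\zeta\in[0,1]$, we call $f$ a *$(k,\zeta)$-summary* if any two histories with the same $(o_t,z_t)$ give, under each action, laws of $(r_t,o_{t+1})$ within total variation distance $\zeta$.

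If B$k$ is *sufficiently expressive* in the sense of Toro Icarte et al. (2020), then some $f$ makes $(o_t,z_t)$ determine the belief state. That $f$ is a $(k,0)$-summary. Allowing $\zeta>0$ brings every POMDP into scope.

**Proposition 4.1.**

(a) Given a $(k,\zeta)$-summary, some deterministic policy $\pi(o,z)$ has $J(\pi)\ge J^*-2H^2\zeta$.

(b) Suppose that each observation is consistent with at most $S$ hidden states, and that all nonzero initial, transition and observation probabilities are at least $p_{\min}$. For every $\zeta\in(0,1]$ there is a $(k,\zeta)$-summary over $\Sigma=O\times A$ with
$$k=O\Big(\log(|O||A|)+S\log\frac{2H\log_2(2/p_{\min})}{\zeta}\Big).$$

All proofs are in the appendices. A designer who knew $f$ could build it into the memory. Our aim is one memory that serves every $f$ and is far too small to store the table of $f$.

### 4.1 Checked Memory Modules

Let $\mathbb F$ be the field with $2^b\ge4$ elements. Choose a dimension $d$ and a set $G\subseteq\mathbb F$ containing 0, with $|G|^d>4^k|\Sigma|$. Fix an injection
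$$\iota:\{0,1\}^k\times\Sigma\times\{0,1\}^k\to G^d\setminus\{0\},$$
and put
$$D=d(|G|-1),\qquad \eta=\frac{2D}{|\mathbb F|-2}.$$

**Definition 4.2 (C$k$ memories).** A state of the *checked memory* C$k$ is a tuple $(z,p,y,c)$ with $z\in\{0,1\}^k$, $p,c\in\mathbb F^d$ and $y\in\mathbb F$. Initially $z$, $p$ and $y$ are zero and $c$ is uniform. A write is a pair $(z',\psi)$, where $z'\in\{0,1\}^k$ and $\psi$ is a univariate polynomial of degree at most $2D-2$. On event $\sigma$, the memory forms
$$\ell(\tau)=(1-\tau)p+\tau\,\iota(z,\sigma,z')+\tau(1-\tau)c,\qquad g(\tau)=(1-\tau)y+\tau(1-\tau)\psi(\tau).$$
It draws $\tau\in\mathbb F\setminus\{0,1\}$ and $c'\in\mathbb F^d$ uniformly and independently, and moves to $(z',\ell(\tau),g(\tau),c')$.

The first component is exactly B$k$. States have $k+(2d+1)b$ bits, and writes have $k+(2D-1)b$ bits.

To interpret the other components, fix any $f$. Interpolation on $G^d$ gives a polynomial $P$ of total degree at most $D$ with $P(0)=0$ and
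$$P(\iota(z,\sigma,z'))=\begin{cases}0&\text{if }z'=f(z,\sigma),\\1&\text{otherwise.}\end{cases}$$
The pair $(p,y)$ stands for the claim that $P(p)=y$. Call a state *valid* if this claim holds. Call the state held at step $t$ *true* if its first component is $z_t$. A write is *honest* if $z'=f(z,\sigma)$ and $g=P\circ\ell$ as polynomials. These notions depend on $f$, but the memory does not.

**Lemma 4.2.**

(a) At a valid state, every event admits a unique honest write, and that write leads to a valid state.

(b) Suppose that the writes are honest and the environment actions come from a behaviour of the original POMDP. Then all states are valid and true. At each step $t\ge2$, the pair $(p,c)$ is uniform on $\mathbb F^{2d}$ and independent of the environment's trajectory.

(c) Under *every* behaviour, the expected number of steps whose state is valid but not true is at most $H^2\eta$.

For a deterministic policy $\pi(o,z)$, let $\bar\pi$ be the memoryless policy that acts as $\pi$ and writes honestly at valid states. Then $J(\bar\pi)=J(\pi)$.

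By part (b), a source of data can cover $\bar\pi$ without knowing $\pi$. It only has to write honestly and visit each triple $(o,z,\pi(o,z))$ at least $\theta$ times as often as $\pi$ does. For instance, it may choose environment actions at random if that reaches these triples often enough. Its episodes are not labelled, and they may be mixed with episodes that follow wrong summaries or no summary at all.

## 5 Learning Policies with Checked Memory

In Sections 5.1 and 5.2, the POMDP has a $(k,\zeta)$-summary, $\pi(o,z)$ is any deterministic policy, and the memory is C$k$.

### 5.1 Where Q-learning Can Settle

**Theorem 5.1.** Every $\rho$-fixed point $\beta$ that $\theta$-covers $\bar\pi$ satisfies
$$J(\beta)\ge J(\pi)-H^2(\rho+\zeta)-H^3\eta/\theta.$$
For every $\rho\in(0,1]$, such a fixed point exists with $\theta=\rho/2$.

The proof has two parts. First, the rows used by $\bar\pi$ are valid, so false memories rarely reach them, and coverage ensures that true memories dominate their statistics. The estimated value of the start is therefore at least about $J(\pi)$. Second, TD errors cancel on average, so a greedy learner earns what it estimates. Nothing needs to be known about the invalid rows, which make up almost all of the table.

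### 5.2 How Q-learning Performs Without Converging

The augmented environment is not an MDP, and Q-learning need not converge in it. The guarantee holds nonetheless.

**Theorem 5.2.** Let $\varepsilon,\theta\in(0,1]$ and suppose that
$$\eta\le\frac{\theta\varepsilon^4}{2^{k+15}|O|H^{11}}.$$
There are $\alpha_0$ and $K_0$, with $1/\alpha_0$ and $K_0$ polynomial in $N$, $H$, $1/\theta$ and $1/\varepsilon$, for which the following holds. Run Q-learning from any initial table with a constant step size $0<\alpha\le\alpha_0$. Suppose that, given the earlier episodes, the behaviour in each episode is greedy up to $\rho$ and $\theta$-covers $\bar\pi$. Then for every $K\ge K_0/\alpha$, the expected average return of the first $K$ episodes is at least
$$J(\pi)-H^2(\rho+\zeta)-\varepsilon.$$

Since the initial table is arbitrary, the bound also holds for every later stretch of $K$ episodes. Subject to coverage, an adversary may choose the ties and the non-greedy episodes.

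**Corollary 5.3.** Fix $k,O,A,H,\theta,\varepsilon$. There is a checked memory with $O(\lambda)$ bits such that, in every POMDP with a $(k,\varepsilon/H^2)$-summary, both theorems give a return of at least $J^*-5\varepsilon$. Here $\rho\le\varepsilon/H^2$ and $\pi$ is the policy of Proposition 4.1(a). The same holds for a checked memory whose states and writes both have $O(\lambda^2)$ bits. For that memory, $2^{O(\lambda^2)}$ episodes suffice.

*Proof.* For the first memory take $d=1$ and $D=4^k|\Sigma|$. For the second take $G=\{0,1\}$ and $d=D=\lceil\log_2(4^k|\Sigma|+1)\rceil$. In both cases some $b=O(\lambda)$ meets the condition of Theorem 5.2, which also gives $H^3\eta/\theta\le\varepsilon$. The losses sum to at most $2\varepsilon+2\varepsilon+\varepsilon$. For the second memory, $N=2^{O(\lambda^2)}$. ∎

### 5.3 Why Coins and Coverage Are Needed

We use a variant of the recall task of Toro Icarte et al. (2020).

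**Example 5.1 (the recall task with an exit).** There is a secret $s\in\{0,1\}^L$, and the agent observes only the step number. It enters $L$ bits and reaches a door at step $H=L+1$. Opening pays 1 if it entered $s$ and 0 otherwise. Leaving pays $1/2$.

Here $J^*=1$, and the bit "a mistake has been made" is a $(1,0)$-summary. The next theorem concerns arbitrary external memories, with any number of writes.

**Theorem 5.4.** For every external memory with fewer than $2^L$ states, there are a secret $s$ and a number $\kappa\in(0,1]$, with $\kappa=1$ if the memory is deterministic, such that the following hold for every exploring behaviour $e$ and every $\rho\in(0,1]$.

(a) Some $\rho$-fixed point follows $e$ with probability $\kappa\rho/4$ and earns at most $1/2$.

(b) There are an initial table and behaviours, each greedy up to $\rho$ and following $e$ with probability $\kappa\rho/4$, under which Q-learning has expected average return at most $1/2+NK\exp(-1/(8\alpha))$ over $K$ episodes.

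Take $e$ to be an equal mixture of any chosen policy and the uniform policy. For a deterministic memory, that policy is then $\rho/8$-covered, yet the conclusions of Theorems 5.1 and 5.2 fail. For a randomized memory, the theorem shows that coverage cannot be dropped.

A second example rules out even the existence of a good fixed point.

**Example 5.2 (the guided recall task).** With probability $1/3$, the episode is *guided*, and the entered bits are forced to spell $s$. Otherwise it is *free*: the agent chooses the bits, except that the last bit is forced to be wrong if all earlier bits were right. Before the door, the agent observes the step, the mode, whether a mistake has been made, and the forced bit if there is one. The event is the step number and the entered bit. The door looks the same in both modes and pays as before.

Here $J^*=2/3$, and the same one-bit summary applies. The case $L=1$ is the door task.

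**Theorem 5.5.** Consider a memory that reads events in the guided recall task.

(a) Suppose that it is deterministic with fewer than $2^L$ states, or that it is B$k$ for any $k$. Then for some $s$, every $\rho$-fixed point with $\rho\le1/3$ earns at most $1/2$.

(b) Suppose that it has fewer than $L$ states, randomized or not. Then for some $s$, every $\rho$-fixed point with $\rho\le1/100$ earns less than $2/3-1/100$.

Part (a) also applies if the event is the entered bit alone. A summary can then store the length of the matched prefix or a failure mark, which takes $k$ bits when $L=2^k-2$. So with binary events, deterministic memories need $2^k-2$ bits where checked memory needs $O(k)$.

### 5.4 Summary: The Price of Bootstrapping

The table gives the number of bits that one memory needs in order to serve all POMDPs with a $(1,0)$-summary, two actions and $O(H)$ observations. The accuracy is a small constant, and $\rho$ and $\theta\le\rho/8$ are suitable inverse polynomials in $H$.

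| Requirement | Deterministic | Randomized |
|---|---|---|
| Some memoryless policy is optimal | $1$ | $1$ |
| Some fixed point is near-optimal (memories that read events) | $\ge H-1$ | $\Theta(\log H)$ |
| Q-learning is near-optimal under coverage | $\ge H-1$ | $O(\log H)$ |
| Every fixed point is near-optimal | $\ge H-1$ | $\ge H-1$ |

Storing every event takes $O(H\log H)$ bits and yields an MDP. Thus no deterministic design does substantially better than remembering everything.

## 6 Concluding Remarks

We have shown that non-Markovian shortcuts do not force a choice between flexible memory and one-step bootstrapping. A public random checksum reconciles the two, and any deterministic alternative needs exponentially more bits.

The result has limits. It is tabular and finite-horizon. It shows that Q-learning can adopt, optimize and retain a use of memory that appears in its data. It does not show that Q-learning discovers one unaided, which Theorem 5.4 excludes for small memories in the worst case. The memory with $O(\lambda)$ bits has long writes, and the version with short writes has a table of quasi-polynomial size. We leave open whether a polynomial table suffices, and whether a similar mechanism works with function approximation.

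## A Formal Analysis

### A.1 Summaries

*Proof of Proposition 4.1.* (a) Choose one representative history for each pair $(o,z)$ that can occur. Define an MDP on these pairs by using the representative's law of $(r,o')$ and updating $z$ by $f$. Let $\pi$ be an optimal deterministic policy of this MDP.

Replacing a history by its representative changes the expectation of a $[0,H]$-valued function of $(r,o')$ by at most $H\zeta$. By backward induction, the optimal value of a history at step $t$ is within $(H-t+1)H\zeta$ of the MDP's optimal value at $(o_t,z_t)$. The same holds for the history's value under $\pi$. Taking $t=1$ proves the claim.

(b) Let $F_t(s)$ be the probability of observing $o_1,\dots,o_t$ and being in hidden state $s$ when the actions are $a_1,\dots,a_{t-1}$. The belief state is $F_t$ normalized. The vector $F_{t+1}$ is obtained from $F_t$ by a nonnegative matrix determined by $(a_t,o_{t+1})$.

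Put $\xi=\zeta/(2H)$. Define $\tilde F_t$ by the same recursion, rounding each nonzero entry down to an integer power of $\exp(-\xi)$ at every step. By induction,
$$\exp(-t\xi)F_t\le\tilde F_t\le F_t.$$
Nonzero entries of $\tilde F_t$ lie in $[p_{\min}^{2H}\exp(-H\xi),1]$, so each entry takes $O(H^2\log_2(2/p_{\min})/\zeta)$ values. Let $z_{t+1}$ be a nonzero code for $o_t$, $a_t$, and the at most $S$ entries of $\tilde F_t$ consistent with $o_t$. Then $(o_t,z_t)$ determines $\tilde F_t$, so this defines a function $f$ with the stated $k$.

Two histories with the same $\tilde F_t$ have vectors $F_t$ within a factor $\exp(H\xi)$ entrywise. Their beliefs are therefore within a factor $\exp(2H\xi)$, and hence within total variation distance $2H\xi=\zeta$. The same bound follows for the laws of $(r,o')$. ∎

### A.2 The Checksum

*Proof of Lemma 4.2.* (a) Take $z'=f(z,\sigma)$. The polynomial $P\circ\ell$ has degree at most $2D$. It equals $P(p)=y$ at 0 and $P(\iota(z,\sigma,z'))=0$ at 1. Hence $P(\ell(\tau))-(1-\tau)y$ is divisible by $\tau(1-\tau)$, and the quotient is the required $\psi$. The next state is valid because $g(\tau)=P(\ell(\tau))$.

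(b) The initial state is valid and true, and honest writes preserve both properties. The environment's trajectory is independent of the memory's coins. Condition on that trajectory, on $c_1,\dots,c_{t-1}$ and on $\tau_1,\dots,\tau_t$. Then $p_{t+1}$ is a constant plus $\tau_t(1-\tau_t)c_t$. The coefficient is nonzero, so $p_{t+1}$ is uniform. The vector $c_{t+1}$ is uniform and independent of it.

(c) Call a step *lucky* if $g\ne P\circ\ell$ as polynomials but the two agree at the drawn $\tau$. Both are fixed before $\tau$ is drawn and have degree at most $2D$. So each step is lucky with probability at most $\eta$, and an episode contains a lucky step with probability at most $H\eta$.

We claim that every valid state is true in an episode with no lucky step. This holds initially. If the state after a step is valid, then $g=P\circ\ell$ at that step. Evaluating at 0 gives $y=P(p)$, so the previous state was valid, and it was true by induction. Evaluating at 1 gives $P(\iota(z,\sigma,z'))=0$, so $z'=f(z,\sigma)$. The new state is therefore true. An episode has $H$ steps, which gives the bound. ∎

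### A.3 Two Identities

Fix a table and an episode, with TD errors $\delta_t$. The definition of $\delta_t$ telescopes to
$$\sum_tr_t=V(x_1)+\sum_t\delta_t-\sum_t\big(V(x_t)-Q(x_t,u_t)\big).$$
The last sum is zero in a greedy episode and at most $H^2$ otherwise. So any behaviour $\beta$ that is greedy up to $\rho$ satisfies
$$J(\beta)\ge\mathbb E\,V(x_1)+\mathbb E_\beta\sum_t\delta_t-\rho H^2.\tag{1}$$

Let $\mu(x)$ be the probability that $\bar\pi$ visits $x$, and let $X=\{x:\mu(x)>0\}$. Note that $\sum_x\mu(x)=H$. Call a function $v$ *bounded* if $0\le v(x)\le H-t+1$ at step $t$, including $t=H+1$. For $x\in X$, put
$$\mathcal Tv(x)=\mathbb E_{\bar\pi}[r+v(x')\mid x\text{ occurs}].$$
Telescoping along an episode of $\bar\pi$ gives
$$\mathbb E\,v(x_1)-J(\pi)=\sum_{x\in X}\mu(x)\big(v(x)-\mathcal Tv(x)\big).\tag{2}$$

A *visit* to $x\in X$ will mean an occurrence of the pair $(x,\bar\pi(x))$. It is *true* if the memory state is true, and *false* otherwise. All states in $X$ are valid. By Lemma 4.2(c), every behaviour therefore makes at most $H^2\eta$ false visits per episode in expectation.

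For any augmented history $h$ that ends in a true visit to $x$, and any bounded $v$,
$$\mathbb E[r+v(x')\mid h]\ge\mathcal Tv(x)-H\zeta.\tag{3}$$
To see this, note that the coins and writes reveal nothing about the hidden state beyond the original history. By Definition 4.1, the law of $(r,o')$ given $h$ is within $\zeta$ of its law given any other true visit to $x$. The next memory state is independent of $(r,o')$, with a law fixed by $(x,\bar\pi(x))$. Finally, $\mathcal Tv(x)$ is an average over true visits, and $r+v(x')\in[0,H]$.

### A.4 Fixed Points

*Proof of Theorem 5.1.* Write $Q=Q^\beta$ and $V=V^\beta$. Let $\phi(x)$ be the probability under $\beta$ of a false visit to $x$, so that $\sum_x\phi(x)\le H^2\eta$. By coverage, a visit to $x$ is false with conditional probability at most $\phi(x)/(\theta\mu(x))$. False visits have $r+V(x')\ge0$, so (3) gives
$$V(x)\ge Q(x,\bar\pi(x))\ge\mathcal TV(x)-H\zeta-\frac{H\phi(x)}{\theta\mu(x)}.$$
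Substituting into (2) yields
$$\mathbb E\,V(x_1)\ge J(\pi)-H^2\zeta-H^3\eta/\theta.$$
By the definition of $Q^\beta$, we have $\mathbb E_\beta\sum_t\delta_t=0$. The bound now follows from (1).

For existence, let $e$ follow $\bar\pi$ in half of the episodes and the uniform policy in the others. For a stochastic memoryless policy $\chi$, let $\beta_\chi$ follow $e$ with probability $\rho$ and $\chi$ otherwise. This behaviour is exploring and $\rho/2$-covers $\bar\pi$.

The probabilities of the conditioning events that define $Q^{\beta_\chi}$ are bounded away from zero, so this table is continuous in $\chi$. Map $\chi$ to the set of memoryless policies that are greedy for $Q^{\beta_\chi}$. This map has nonempty convex values and a closed graph on a product of simplices. By Kakutani's theorem, some $\chi$ belongs to its own image. Then $\beta_\chi$ is a $\rho$-fixed point. ∎

## B Finite-Time Analysis

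The difficulty is that false visits can be concentrated on chosen rows at chosen times, and the damage then spreads to earlier steps. We therefore study a window of episodes that is long enough for the table to forget its past, but short enough that few rows are damaged. Set
$$\xi=\frac{\varepsilon}{8H^2},\quad Z=|\mathbb F|^{2d},\quad \nu=\frac{\theta\xi}{2^k|O|Z},\quad n=\Big\lceil\frac{\ln(1/\xi)}{\alpha}\Big\rceil,\quad T=\Big\lceil\frac{2n}{\nu}\Big\rceil.$$
Then $(1-\alpha)^n\le\xi$ and $T\le6/(\alpha\xi\nu)$. Also $1/\nu\le N/(\theta\xi)$.

**Lemma B.1.** Under the assumptions of Theorem 5.2, and for a suitable inverse-polynomial $\alpha_0$, the table after any $HT$ consecutive episodes satisfies
$$\mathbb E\,V(x_1)\ge J(\pi)-H^2\zeta-6H^2\xi,$$
where $x_1$ is the start of the next episode.

*Proof.* Condition on everything before this window, and divide the window into $H$ blocks of $T$ episodes.

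**Step 1: few rows are bad.** Call $x\in X$ *rare* if $\theta\mu(x)<\nu$. In a valid state $p$ determines $y$, so $|X|\le2^k|O|Z$. The rare states thus have total $\mu$-mass at most $\xi$.

Call $x$ *tainted* if it receives more than $\xi/\alpha$ false visits during the window. The expected number of false visits is at most $HT\cdot H^2\eta$. States at step 1 are never tainted, and all others have $\mu(x)\le1/Z$ by Lemma 4.2(b). So the expected mass of the tainted states is at most
$$\frac{H^3T\eta\alpha}{\xi Z}\le\frac{6H^3\,2^k|O|\,\eta}{\theta\xi^3}\le\xi.$$
The last inequality uses the assumption on $\eta$ and $6\cdot8^4<2^{15}$. Let $U$ be the random set of rare or tainted states. Then $\mathbb E\,\mu(U)\le2\xi$.

For any $B\subseteq X$, define a bounded function $v_B$ by backward induction: $v_B=\mathcal Tv_B$ on $X\setminus B$, and $v_B=0$ elsewhere. By (2),
$$\mathbb E\,v_B(x_1)\ge J(\pi)-H\mu(B).\tag{4}$$

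**Step 2: concentration.** Given the past, each state that is not rare is visited with probability at least $\nu$ in each episode. By the Chernoff bound, all such states receive at least $n$ visits in every block, except with probability $HN\exp(-n/4)$.

The set $U$ depends on the whole window, so we control all its possible values at once. Fix $B\subseteq X$ and $x\in X\setminus B$. Let $(r_i,x_i')$ be the outcome of the $i$-th visit to $x$ in the window. If that visit exists and is true, put
$$Y_i=r_i+v_B(x_i')-v_B(x)+H\zeta.$$
Otherwise put $Y_i=0$. Then $Y_i\in[-H,2H]$. Whether a visit is true is settled before its outcome is drawn, so by (3), $Y_i$ has nonnegative mean given its predecessors.

The weights $\omega_{ij}=\alpha(1-\alpha)^{j-i}$ satisfy $\sum_{i\le j}\omega_{ij}^2\le\alpha$. By the Azuma–Hoeffding inequality and a union bound,
$$\sum_{i\le j}\omega_{ij}Y_i\ge-H\xi\quad\text{for all }B,\ x\in X\setminus B,\ j\le HT,\tag{5}$$
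except with probability $2^NNHT\exp(-2\xi^2/(9\alpha))$.

The two failure probabilities sum to at most $\xi$ once $1/\alpha$ exceeds a polynomial in $N$, $H$, $1/\theta$ and $1/\varepsilon$. This defines $\alpha_0$.

**Step 3: backward induction.** Assume that neither failure occurs. Write $v=v_U$ and $\Delta=H(\zeta+3\xi)$. We claim that, from the end of block $H-t+1$ through the end of the window, every $x$ at step $t$ satisfies
$$V(x)\ge v(x)-(H-t+1)\Delta.\tag{6}$$
This is trivial for $t=H+1$. It is also trivial when $x\notin X\setminus U$, since then $v(x)=0$.

Take $x\in X\setminus U$ and a time in the stated range. Let $j$ be the number of visits to $x$ so far in the window. Block $H-t+1$ contains at least $n$ visits, so the last $n$ visits all occurred while (6) held for step $t+1$. Let $Q_0$ be the entry $Q(x,\bar\pi(x))$ at the start of the window, and let $V_i$ be the value function at the $i$-th visit. Unrolling the updates gives
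$$\begin{aligned}Q(x,\bar\pi(x))-v(x)={}&(1-\alpha)^j\big(Q_0-v(x)\big)+\sum_{i\le j}\omega_{ij}\big(V_i(x_i')-v(x_i')\big)\\&+\sum_{i\le j}\omega_{ij}\big(r_i+v(x_i')-v(x)\big).\end{aligned}$$
Each difference in large parentheses is at least $-H$. We bound four groups of terms.

- The initial term and the terms $i\le j-n$ of the first sum have total weight $(1-\alpha)^n\le\xi$. They contribute at least $-H\xi$.
- The rest of the first sum is at least $-(H-t)\Delta$, by induction.
- In the second sum, false visits have total weight at most $\xi$, because $x$ is not tainted. They contribute at least $-H\xi$.
- In the second sum, true visits contribute at least $-H\xi-H\zeta$, by (5).

Adding these bounds and using $V(x)\ge Q(x,\bar\pi(x))$ proves (6).

Finally, take $t=1$. The next initial state is independent of the window, and $V\ge0$ when a failure occurs. Together with (4), this gives
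$$\mathbb E\,V(x_1)\ge J(\pi)-2H\xi-H\Delta-H\xi\ge J(\pi)-H^2\zeta-6H^2\xi.\qquad∎$$

*Proof of Theorem 5.2.* Each update changes the sum of all table entries by $\alpha\delta$, and that sum stays in $[0,NH]$. So on every run, the TD errors of the $K$ episodes sum to at least $-NH/\alpha$.

Apply (1) to each episode, given the past. Use Lemma B.1 for all but the first $HT$ episodes, and $V\ge0$ for those. The expected average return is at least
$$J(\pi)-H^2(\rho+\zeta)-\frac{3\varepsilon}{4}-\frac{H^2T+NH/\alpha}{K}.$$
The last fraction is at most $\varepsilon/4$ when $K\ge K_0/\alpha$, where $K_0=(4/\varepsilon)\big(NH+6H^2/(\xi\nu)\big)$. ∎

## C Suboptimal Solutions with Small Memories

Say that a memory state is *reachable on* a word in $\{0,1\}^L$ if entering that word, with some sequence of writes, leads to that state at the door with positive probability. In both examples this notion does not depend on the secret.

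**Lemma C.1.** If $|M|<2^L$, there is a word $s$ such that every state reachable on $s$ is reachable on another word. The same holds for B$k$ with any $k$.

*Proof.* Otherwise each word has a state reachable on it alone, which gives $2^L$ distinct states. In B$k$, every state is reachable on every word. ∎

*Proof of Theorem 5.4.* Take $s$ from Lemma C.1. For each state $m$ that can occur at the door, fix a word other than $s$ and a sequence of writes that reach $m$ with positive probability. Let $\kappa$ be the smallest of these probabilities. For a deterministic memory, $\kappa=1$.

Define a behaviour $e'$ as follows. It samples $(m,u)$ from the law of the memory state and action at the door under $e$. It then plays the word and writes fixed for $m$, and takes action $u$ at the door. Thus $e'$ never enters $s$, and it produces each door pair at least $\kappa$ times as often as $e$.

Follow $e$ with probability $\kappa\rho/4$ and $e'$ with probability $3\rho/4$. Among these episodes, every door pair is reached by a wrong word at least three times as often as by $s$. So every opening pair has mean reward at most $1/4$.

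(a) In the remaining episodes, act arbitrarily and then leave. The resulting behaviour is exploring, and every door state has value $1/2$. All earlier q-values therefore equal $1/2$, so the remaining episodes are greedy. This is a $\rho$-fixed point with return at most $1/2$.

(b) Initialize the opening entries to 0 and all others to $1/2$. Act greedily in the remaining episodes. While all opening entries are below $1/2$, all other entries stay at $1/2$, greedy episodes leave, and the expected return is at most $1/2$.

During that time, an opening entry after $j$ updates equals $\sum_{i\le j}\omega_{ij}r_i$, for independent rewards in $[0,1]$ with mean at most $1/4$. By Hoeffding's inequality, this sum reaches $1/2$ with probability at most $\exp(-1/(8\alpha))$. A union bound over the entries and over $j\le K$ finishes the proof. ∎

*Proof of Theorem 5.5.* Fix a $\rho$-fixed point $\beta$. Call $V^\beta(\text{door},m)-1/2\in[0,1/2]$ the *surplus* of $m$. Since $J(\beta)$ is the expected q-value of the door pair, $J(\beta)-1/2$ is at most the expected surplus.

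Before the door, rewards are zero and the law of the next augmented observation depends only on the current pair $(x,u)$. So $Q^\beta$ satisfies the exact Bellman equation there. In particular, greedy play attains the largest expected surplus available in each mode. Write $a_{\rm g}$ and $a_{\rm f}$ for these maxima in the guided and free modes.

(a) Take $s$ from Lemma C.1, and suppose that $a_{\rm f}>0$. The free mode and the memory are deterministic, so every greedy free episode ends with a door pair of q-value above $1/2$. These episodes have probability at least $2/3-\rho\ge1/3$.

However, a pair with q-value above $1/2$ opens the door and occurs strictly more often in guided episodes than in free ones. Guided episodes have total probability $1/3$, which is a contradiction. Hence $a_{\rm f}=0$. Every door state is reachable in the free mode, so every surplus is zero and $J(\beta)\le1/2$.

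(b) Suppose that every $s$ admits a $\rho$-fixed point $\beta$ with $\rho\le1/100$ and $J(\beta)\ge2/3-1/100$. Let $p_{\rm g}$ be the probability of a guided episode that opens the door, and define $p_{\rm f}$ likewise for free episodes. Then
$$J(\beta)=\tfrac12+\tfrac12(p_{\rm g}-p_{\rm f}),\qquad p_{\rm g}\le\tfrac13,$$
so $p_{\rm f}\le2/100$.

Modify $\beta$ to act greedily from the moment it would first take a non-greedy action. This changes the episode with probability at most $\rho$. The modified behaviour attains $a_{\rm f}$ in the free mode, and it opens whenever the surplus is positive. Therefore
$$\tfrac23a_{\rm f}\le\tfrac12(p_{\rm f}+\rho)\le0.015.$$
Since $J(\beta)-\tfrac12\le\tfrac13a_{\rm g}+\tfrac23a_{\rm f}$, we also obtain $a_{\rm g}\ge0.425$.

Let $R_s\subseteq M$ be the set of door states with surplus at least $1/4$. On the word $s$, some way of writing reaches $R_s$ with probability at least $4a_{\rm g}-1\ge0.7$. On any other word, no way of writing reaches it with probability above $4a_{\rm f}\le0.09$. The memory reads only events, so these two statements depend only on the memory and the set $R_s$. Hence $R_s$ determines $s$. This gives $2^{|M|}\ge2^L$, contradicting $|M|<L$. ∎
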